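\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}

\begin{document}

\title{A Short Proof of Consistency for Penalized Estimation\\
of Discrete Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal Bayesian network for categorical variables can be estimated from
experimental data by maximizing a group-penalized likelihood over all directed
acyclic graphs (DAGs). The theory of Gu, Fu and Zhou for this estimator states
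that the model is identifiable and that a global maximizer is
$\sqrt n$-consistent. In this article, we derive both conclusions from one
elementary inequality. On the logarithmic scale, the interventional
distributions determine the conditional distributions of the nodes through an
invertible linear system. This removes the need to compare orderings of the
nodes or to exclude cancellation between causal paths. The proof uses no Taylor
expansion and no Fisher information, and its only probabilistic tool is
Markov's inequality. The $\sqrt n$ rate does need a condition that the original
statement omits: no single node may be under intervention in almost all of the
data. We show that this condition is necessary, and we give a rate that holds
without it.

\medskip\noindent
KEY WORDS: Consistency; Discrete Bayesian network; Identifiability; Intervention.
\end{abstract}

\section{Introduction}\label{sec:intro}

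A Bayesian network builds a joint distribution from one conditional
distribution for each node of a directed acyclic graph (DAG). Different DAGs
can produce the same joint distribution, so experiments are generally needed
before the edges can be read as causal relations. Two lines of theory explain
what such experiments achieve.

The first line concerns identifiability. An intervention replaces one factor of
the joint distribution and leaves the others intact \citep{Pearl09}. Starting
from this rule, \citet{Hauser12} characterized the DAGs that a family of
interventions cannot distinguish when densities are positive. \citet{Bravo23}
identified the distribution under a new intervention as a product of powers of
observed distributions, with exponents found from a linear system. Recently,
\citet{Mazaheri26} used interventions on several nodes at once to recover
graphs in which causal paths cancel.

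The second line concerns the behavior of penalized likelihood estimators.
\citet{Fu13} and \citet{Hauser15} treated Gaussian networks with interventional
data. For generalized linear DAGs with observational data, \citet{Deng26}
obtained finite-sample guarantees through Fisher information and empirical
process bounds that hold over all orderings of the nodes.

The work closest to ours is that of \citet{Gu19}, who proposed a group norm
penalized estimator for discrete networks. Their Theorem~1 gives
identifiability, and their Theorem~2 gives a $\sqrt n$-consistent global
maximizer. They assume that the true parameter is \emph{natural}, meaning that
an intervened node is dependent on each of its descendants, and that the
log-likelihood is strictly concave and three times continuously differentiable.
The difficulty is that the parameter space is neither convex nor compact, and
that the data which orient the edges may be a vanishing fraction of the sample.

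In this paper, we give a short, self-contained proof of both theorems, with one
necessary correction to the second. We keep the plan outlined in Remark~2 of
\citet{Gu19}: first locate the maximizer with the interventional data, then
obtain its rate from the whole sample. Here both stages, and the existence of
the maximizer, follow from the same inequality. Naturalness, strict concavity
and all derivatives beyond the first are dispensed with. The original proofs
are in a supplement that we were unable to consult, so our comparison is with
the hypotheses and the outline given in the article itself.

Three of our devices are borrowed. Dividing one distribution by another to
isolate a factor is familiar from \citet{Pearl09}, and our linear system is of
the kind used by \citet{Bravo23}. Bounding the fitted cell probabilities first
and the parameter afterwards is the classical approach to multinomial models
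\citep{Rao57,Birch64}. Bounding a log-likelihood ratio through its square root
is also standard \citep[Lemma~5.35]{Vaart98}.

Section~\ref{sec:form} sets out the model and the estimator.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc}
discusses their scope. All proofs are given in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Discrete Bayesian networks}

Let $X_j$ take values in $\{1,\ldots,r_j\}$ for $j=1,\ldots,p$, and let $\calS$
be the finite set of joint states $x=(x_1,\ldots,x_p)$. We fix $p\ge2$; see
Remark~\ref{rem:one} for $p=1$. The parameter $\btheta_j$ of node $j$ consists
of an intercept vector $\bbeta_{j\cdot0}$ and a group of coefficients
$\bbeta_{j\cdot i}$ for each node $i\ne j$. It ranges over a Euclidean space, or
more generally over an open convex subset of one, denoted by $\Theta_j$. It
specifies conditional probabilities $q_j(x;\btheta_j)$, which sum to one over
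$x_j$ and depend on $x_i$, $i\ne j$, only if $\bbeta_{j\cdot i}\ne\mathbf0$.

For $\bphi=(\btheta_1,\ldots,\btheta_p)$, let $\calG_{\bphi}$ be the graph with
an edge $i\to j$ whenever $\bbeta_{j\cdot i}\ne\mathbf0$. The parameter space is
$\Omega=\{\bphi\in\prod_j\Theta_j:\calG_{\bphi}\text{ is acyclic}\}$. The
distribution under intervention on node $k$ and the observational distribution
are, respectively,
\begin{equation}\label{eq:factor}
P_k(x)=g_k(x_k)\prod_{j\ne k}q_j(x;\btheta_j)\quad(k=1,\ldots,p),
\qquad
P_{p+1}(x)=\prod_{j=1}^p q_j(x;\btheta_j).
\end{equation}
Here $g_k$ is a positive probability mass function, which may depend
continuously on $\bphi$. In the theory of \citet{Gu19}, $g_k$ is $q_k$ with all
groups other than the intercept set to zero, so that $P_k$ is their
$p(\cdot\mid\bphi_{[k]})$. Taking a fixed $g_k$ instead gives, up to a constant,
the log-likelihood used in their algorithm. Our theorems cover both choices. We
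suppress $\bphi$ in $P_k$, $q_j$ and $g_k$, and we use a star for their values
at the true parameter $\bphi^*\in\Omega$.

\subsection{A multi-logit model}\label{sec:logit}

In the main example, $\mathbf x_i\in\{0,1\}^{r_i-1}$ collects the indicators of
the levels $2,\ldots,r_i$ of $X_i$, and
\begin{equation}\label{eq:logit}
q_j(x;\btheta_j)\ \propto\
\exp\Big(\beta_{j\ell0}+\sum_{i\ne j}\mathbf x_i^T\bbeta_{j\ell i}\Big),
\qquad \ell=x_j,
\end{equation}
normalized over $\ell$. The groups are
$\bbeta_{j\cdot i}=(\bbeta_{j\ell i})_{\ell}$, and $\Theta_j$ is the linear space
on which $\beta_{j10}=0$ and $\sum_\ell\bbeta_{j\ell i}=\mathbf0$ for each node
$i\ne j$. The log-odds against level~1 determine $\beta_{j\ell0}$ and
$\bbeta_{j\ell i}-\bbeta_{j1i}$, and hence $\btheta_j$. Moreover, $\log q_j$ is
a linear function minus a log-sum-exp of linear functions, so it is smooth and
concave.

\subsection{Group norm penalty}

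The data form $p+1$ blocks. Block $k$ is an i.i.d.\ sample of size $n_k$ from
$P_k^*$, with empirical distribution $\hat P_k$, and $n=\sum_{k=1}^{p+1}n_k$.
Empty blocks are left out of all sums. For a tuning parameter $\lambda_n\ge0$,
the log-likelihood, the penalty and the penalized log-likelihood are
\[
L(\bphi)=\sum_{k=1}^{p+1}n_k\sum_{x\in\calS}\hat P_k(x)\log P_k(x),
\qquad
J(\bphi)=\sum_{1\le i\ne j\le p}\norm{\bbeta_{j\cdot i}},
\qquad
R=L-\lambda_nJ.
\]
The estimator $\hat\bphi$ maximizes $R$ over $\Omega$. Its behavior is governed
by two sample sizes,
\[
\nu=\min_{1\le k\le p}n_k
\qquad\text{and}\qquad
m=n-\max_{1\le k\le p}n_k\ \ge\ \nu .
\]
Every node is under intervention in at least $\nu$ rows of the data, and free of
intervention in at least $m$ rows.

\section{Asymptotic Theory}\label{sec:theory}

We let $n\to\infty$ with the model and $\bphi^*$ fixed, under a single
assumption.
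\begin{itemize}
\item[(A)] For each $j$, the map $\btheta_j\mapsto q_j(\cdot\,;\btheta_j)$ is
one-to-one, and $\log q_j(x;\btheta_j)$ is finite, concave and differentiable
on $\Theta_j$ for every $x$.
\end{itemize}
This weakens assumption (A2) of \citet{Gu19}, which asks for identifiability,
strict concavity and three continuous derivatives. By Section~\ref{sec:logit},
the multi-logit model satisfies (A). Their assumption (A1) asks that $\bphi^*$
be natural and interior. We use only that each $\btheta_j^*$ lies in the open
set $\Theta_j$.

\begin{theorem}\label{thm:id}
Let (A) hold. If $\bphi\in\Omega$ and $P_k=P_k^*$ for $k=1,\ldots,p$, then
$\bphi=\bphi^*$. If $\nu\to\infty$, then
$\mathbb P\{L(\bphi^*)>L(\bphi)\}\to1$ for every
$\bphi\in\Omega\setminus\{\bphi^*\}$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let (A) hold, and suppose that $\nu\to\infty$ and $\lambda_n/\nu\to0$. Then $R$
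attains its maximum over $\Omega$ with probability tending to one and,
uniformly over all global maximizers,
\begin{equation}\label{eq:rate}
\norm{\hat\bphi-\bphi^*}=O_p\big(m^{-1/2}+\lambda_n/m\big).
\end{equation}
In particular, $\norm{\hat\bphi-\bphi^*}=O_p(n^{-1/2})$ whenever
$\lambda_n/\sqrt n\to0$, $n_k/\sqrt n\to\infty$ for $k=1,\ldots,p$, and
\begin{equation}\label{eq:design}
\liminf_{n\to\infty}\,m/n>0 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:id} contains Theorem~1 of \citet{Gu19}, which requires
$\nu/\sqrt n\to\infty$. The last assertion of Theorem~\ref{thm:rate} is their
Theorem~2, for every global maximizer, except that they do not state
\eqref{eq:design}. This condition holds in the regime they discuss, where
observational data dominate, and also when two blocks each have size of order
$n$. For every sequence of block sizes that violates it, their statement is
false, as the next result shows.

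\begin{proposition}\label{prop:sharp}
Suppose that $\nu\to\infty$ and that \eqref{eq:design} fails. Consider the binary
multi-logit model with $\lambda_n=1$ and with $g_k$ as in \citet{Gu19}. There is
a natural parameter $\bphi^*$ at which no sequence of global maximizers of $R$
is $\sqrt n$-consistent.
\end{proposition}

For example, $p=2$ and $n_2=n_3=\lceil n^{2/3}\rceil$ meet the sample size
requirements of \citet{Gu19}, but $m=2\lceil n^{2/3}\rceil$.

\begin{remark}
The reason that cancellation between causal paths is harmless can be read from
\eqref{eq:factor}. Each $q_j$ appears in all but one of $P_1,\ldots,P_p$, so
\[
P_{p+1}^{\,p-1}=\prod_{k=1}^p\frac{P_k}{g_k}
\qquad\text{and}\qquad
q_j=\frac{g_jP_{p+1}}{P_j}.
\]
Since $g_k$ is a marginal of $P_k$, these formulas recover every $q_j$ from
$P_1,\ldots,P_p$ with no knowledge of the graph.
Lemma~\ref{lem:factor}(a) is their quantitative form.
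\end{remark}

\begin{remark}\label{rem:one}
For $p=1$, the model of \citet{Gu19} has no edges and $P_1=P_2=q_1$, so
identifiability is part of (A). Lemmas~\ref{lem:param} and~\ref{lem:lik} then
give \eqref{eq:key} directly with $N=n$, and the other conclusions follow as in
the Appendix with $n$ in place of $\nu$ and $m$.
\end{remark}

\section{Discussions}\label{sec:disc}

We have reduced the large-sample theory of the penalized DAG estimator to one
lower bound on $L(\bphi^*)-L(\bphi)$, valid on all of $\Omega$. The bound
reflects a count of informative rows. An error in the parameter of node $j$ is
always visible in at least one interventional block. Once all true edges are
present, it is visible in every block in which $j$ is free of intervention. The
first fact locates the maximizer, and the second gives its rate.

The argument relies on a finite state space and positive probabilities. Its
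constants involve $|\calS|$ and the smallest true cell probability, so they
deteriorate exponentially in $p$, and high-dimensional problems call for other
tools. Like the original theory, ours concerns global maximizers and does not
show that coordinate descent finds one.

\section*{Appendix: Proofs}

For positive functions $f$ and $f^*$ on a finite set, define
\[
D(f,f^*)=\max\big|\log(f/f^*)\big|,
\]
and for $\bphi\in\Omega$ put $\delta_k=D(P_k,P_k^*)$. We write
$a\wedge b=\min(a,b)$ and assume (A) throughout. Three lemmas lead from the
parameter to the factors, from the factors to the distributions, and from the
distributions to the likelihood.

\begin{lemma}\label{lem:param}
There is $\kappa\in(0,1]$ such that
$D(q_j,q_j^*)\ge\kappa\norm{\btheta_j-\btheta_j^*}$ for all $j$ and all
$\btheta_j\in\Theta_j$.
\end{lemma}

\begin{proof}
Fix $j$, and let $a_x$ be the gradient of $\log q_j(x;\cdot)$ at $\btheta_j^*$.
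By concavity,
\begin{equation}\label{eq:tangent}
\log\{q_j(x;\btheta_j)/q_j^*(x)\}\le a_x^T(\btheta_j-\btheta_j^*).
\end{equation}
For a unit vector $v$ and small $\epsilon>0$, the functions
$q_j(\cdot\,;\btheta_j^*+\epsilon v)$ and $q_j^*$ are different but have the same
sum over $\calS$. The first therefore exceeds the second somewhere, and
\eqref{eq:tangent} gives $\max_xa_x^Tv>0$. By compactness of the unit sphere,
there is $\kappa_j>0$ with $\max_xa_x^Tv\ge\kappa_j\norm v$ for all $v$. Taking
$v=\btheta_j^*-\btheta_j$, we find an $x$ at which the right side of
\eqref{eq:tangent} is at most $-\kappa_j\norm{\btheta_j-\btheta_j^*}$. Set
$\kappa=1\wedge\min_j\kappa_j$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $\bphi\in\Omega$ and $1\le j\le p$.
\begin{itemize}
\item[(a)] $D(q_j,q_j^*)\le4\max_{1\le k\le p}\delta_k$.
\item[(b)] If $\calG_{\bphi}\supseteq\calG_{\bphi^*}$, then
$D(q_j,q_j^*)\le2\delta_k$ for every $k\in\{1,\ldots,p+1\}\setminus\{j\}$.
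\end{itemize}
\end{lemma}

\begin{proof}
Summing the inequalities $e^{-\delta_k}P_k^*\le P_k\le e^{\delta_k}P_k^*$ shows
that corresponding marginals of $P_k$ and $P_k^*$ are within $\delta_k$ in the
distance $D$. Recall also that, in a factorization along a DAG, each factor is
the conditional distribution of its node given the parents. (Sum out the
descendants of the node, after which no other factor involves it.)

(a) For $k\le p$, the functions $g_k$ and $g_k^*$ are the marginals of $X_k$
under $P_k$ and $P_k^*$. Put $u_i=\log(q_i/q_i^*)$ and $w_k=\sum_{i\ne k}u_i$.
By \eqref{eq:factor},
\[
|w_k|=\big|\log(P_k/P_k^*)-\log(g_k/g_k^*)\big|\le2\delta_k .
\]
The claim follows from the identity
$(p-1)u_j=\sum_{k\le p,\,k\ne j}w_k-(p-2)w_j$.

(b) Both $P_k$ and $P_k^*$ factorize along $\calG_{\bphi}$, with factors $q_j$
and $q_j^*$ at node $j$. If $\Pi$ is the parent set of $j$ in $\calG_{\bphi}$,
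then $q_j=P_k(x_j,x_\Pi)/P_k(x_\Pi)$ and
$q_j^*=P_k^*(x_j,x_\Pi)/P_k^*(x_\Pi)$. The numerators are within $\delta_k$ in
the distance $D$, and so are the denominators.
\end{proof}

\begin{lemma}\label{lem:lik}
Let $\pi=\min_{k,x}P_k^*(x)>0$. There is a random variable $W\ge0$ with
$\mathbb EW\le2(p+1)|\calS|$ such that, simultaneously for all
$\bphi\in\Omega$,
\[
L(\bphi^*)-L(\bphi)\ \ge\
\frac{\pi}{18}\sum_{k=1}^{p+1}n_k(\delta_k\wedge1)^2-W .
\]
\end{lemma}

\begin{proof}
Fix $k$ and put $s=\sqrt{P_k/P_k^*}-1$. From $\sum_xP_k^*(1+s)^2=1$ we get
$2\sum_xP_k^*s=-\sum_xP_k^*s^2$. Using $\log(1+s)\le s$ and then
$2ab\le2a^2+b^2/2$,
\begin{align*}
\sum_x\hat P_k\log\frac{P_k}{P_k^*}\ \le\ 2\sum_x\hat P_ks
&=-\sum_xP_k^*s^2+2\sum_x(\hat P_k-P_k^*)s\\
&\le-\frac12\sum_xP_k^*s^2+2\sum_x\frac{(\hat P_k-P_k^*)^2}{P_k^*}.
\end{align*}
At a state where $\delta_k$ is attained,
$|s|\ge1-e^{-\delta_k/2}\ge(\delta_k\wedge1)/3$. Hence
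$\sum_xP_k^*s^2\ge\pi(\delta_k\wedge1)^2/9$. Multiplying by $n_k$ and summing
over $k$ gives the inequality with
$W=2\sum_kn_k\sum_x(\hat P_k-P_k^*)^2/P_k^*$. The bound on $\mathbb EW$ holds
because $\hat P_k(x)$ has mean $P_k^*(x)$ and variance at most $P_k^*(x)/n_k$.
\end{proof}

\paragraph{The main inequality.}
For $\bphi\in\Omega$, put $t=\norm{\bphi-\bphi^*}\wedge1$ and choose $j$ with
$\norm{\btheta_j-\btheta_j^*}\ge t/\sqrt p$. By Lemmas~\ref{lem:param}
and~\ref{lem:factor}(a), we have $\delta_k\wedge1\ge\kappa t/(4\sqrt p)$ for some
$k\le p$, and this block has at least $\nu$ rows. If
$\calG_{\bphi}\supseteq\calG_{\bphi^*}$, Lemma~\ref{lem:factor}(b) gives the same
bound for all $k\ne j$, and these blocks have $n-n_j\ge m$ rows in total. With
$c=\pi\kappa^2/(288p)$, Lemma~\ref{lem:lik} yields
\begin{equation}\label{eq:key}
L(\bphi^*)-L(\bphi)\ \ge\ cNt^2-W,
\qquad
N=\begin{cases}
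m&\text{if }\calG_{\bphi}\supseteq\calG_{\bphi^*},\\
\nu&\text{otherwise.}
\end{cases}
\end{equation}
In either case $N\ge\nu$, and $W=O_p(1)$ by Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:id}]
If $\delta_1=\cdots=\delta_p=0$, then Lemma~\ref{lem:factor}(a) gives $q_j=q_j^*$
for all $j$, so $\bphi=\bphi^*$. For fixed $\bphi\ne\bphi^*$, we have
$cNt^2\to\infty$ in \eqref{eq:key}, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The penalty is nonnegative and $p$-Lipschitz, so $J(\bphi^*)-J(\bphi)\le Kt$ with
$K=\max\{p,J(\bphi^*)\}$. By \eqref{eq:key}, every $\bphi\in\Omega$ with
$R(\bphi)\ge R(\bphi^*)$ satisfies $cNt^2\le W+K\lambda_nt$, and therefore
\begin{equation}\label{eq:radius}
t\ \le\ \varepsilon(N):=\sqrt{\frac{W}{cN}}+\frac{K\lambda_n}{cN}.
\end{equation}
Fix $\rho\in(0,1)$ smaller than the norm of every nonzero group of $\bphi^*$, and
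so small that the closed ball $B$ of radius $\rho$ about $\bphi^*$ lies in
$\prod_j\Theta_j$. The event $\varepsilon(\nu)\le\rho$ has probability tending to
one. On this event, \eqref{eq:radius} shows that every $\bphi\in\Omega$ with
$R(\bphi)\ge R(\bphi^*)$ lies in $B$.

The set $B\cap\Omega$ is compact, being the intersection of $B$ with a finite
union of linear subspaces, one for each DAG. Since $R$ is continuous, a global
maximizer exists, and every global maximizer $\hat\bphi$ lies in $B$. By the
choice of $\rho$, we then have $\calG_{\hat\bphi}\supseteq\calG_{\bphi^*}$. Thus
\eqref{eq:radius} applies with $N=m$ and gives
$\norm{\hat\bphi-\bphi^*}\le\varepsilon(m)$, which proves \eqref{eq:rate}.
Finally, the hypotheses of the last assertion imply $\nu\to\infty$,
$\lambda_n/\nu\to0$ and $m^{-1/2}+\lambda_n/m=O(n^{-1/2})$.
\end{proof}

The two theorems are now proved. It remains to show that \eqref{eq:design} is
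necessary.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
After passing to a subsequence and relabeling the nodes, we may assume that
$m=n-n_1=o(n)$. Write $\bbeta_{1\cdot0}=(0,a)$ and
$\bbeta_{1\cdot2}=(-b/2,b/2)$, and let $\bphi^*$ have $b=1$ and all other
parameters zero. Its only edge is $2\to1$, and it is natural because $X_1$ and
$X_2$ are dependent under $P_2^*$.

Let $\sigma(u)=1/(1+e^{-u})$. In row $h$, let $y_h$ and $z_h$ be the indicators
of $X_1=2$ and $X_2=2$, and let $\eta_h(\bphi)$ be the log-odds of $X_1=2$ under
\eqref{eq:logit}. The likelihood of block~1 does not involve $b$, so
\[
U(\bphi):=\frac{\partial L}{\partial b}
=\sum_{h\notin\text{block }1}z_h\{y_h-\sigma(\eta_h(\bphi))\}.
\]
At $\bphi^*$, these $m$ terms are i.i.d.\ with mean zero and variance
$\sigma'(1)/2$. Hence $U(\bphi^*)/\sqrt m$ has a nondegenerate normal limit.
Each term is Lipschitz in $\bphi$ with a constant $C$ depending only on $p$.

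By Theorem~\ref{thm:rate}, with probability tending to one, every global
maximizer has $\hat b>0$. A small change in $b$ then leaves the graph unchanged,
and the penalty on this group is $b/\sqrt2$, so $U(\hat\bphi)=1/\sqrt2$.
Consequently,
\[
\sqrt n\,\norm{\hat\bphi-\bphi^*}\ \ge\
\sqrt{\frac nm}\cdot\frac{|U(\bphi^*)-1/\sqrt2|}{C\sqrt m}
\ \longrightarrow\ \infty
\]
in probability along the subsequence.
\end{proof}

\end{document}
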